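\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\C}{\mathrm{\scriptscriptstyle C}}
\newcommand{\EA}{\mathrm{\scriptscriptstyle EA}}

\title{One Kochen--Specker Channel Shows That Entanglement Can Improve the Capacity and Activate the Zero-Error Capacity with Causal CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar showed that entanglement assistance improves the capacity of some classical point-to-point channels with causal CSIT (channel state information at the transmitter), and activates the zero-error capacity of some others. We prove both statements with one channel and one short lemma. The channel can be built from any bipartite Kochen--Specker set. With entanglement, its capacity and its zero-error capacity are exactly $1$ bit. Without entanglement, its zero-error capacity with causal CSIT is $0$, and its capacity is below $1$ even with non-causal CSIT. We also give short derivations of Yao and Jafar's capacity formulas and achievable rates for the $5$-cycle and the noisy complete graphs.
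\end{abstract}

\section{Introduction}
Shared entanglement cannot carry a message, but it enlarges the set of ways to encode and decode one. Whether this helps over a classical channel depends on the model. Over a discrete memoryless point-to-point channel, entanglement leaves the capacity unchanged \cite{BSST}. It also cannot \emph{activate} the zero-error capacity, that is, raise it from zero to a positive value \cite{CLMW}.

\subsubsection*{A Quantum Advantage from Causal CSIT}
Yao and Jafar \cite{YJ} discovered that both statements can fail when the channel has an i.i.d.\ state that the transmitter learns causally. They use two unrelated constructions. The capacity gain comes from channels defined by graphs, for which they solve an entropy minimization and compare the answer with the rate of a Bell-pair protocol. Activation comes from a channel defined by a bipartite Kochen--Specker (B-KS) set. There, the classical bound propagates constraints across a grid of states, and the quantum upper bound relies on Beigi's theorem on the Lov\'asz $\vartheta$ function \cite{Beigi}.

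We use a single channel whose output is a pair $(T,Z)$, where $T$ is a label that the transmitter cannot influence and $Z$ is one bit. Such a channel carries at most one bit per use, and with entanglement ours carries exactly one. The classical analysis rests on one observation: under every classical strategy, some label occurs with both values of $Z$. So the conditional entropy of $Z$ is positive, which gives the capacity gap, and every two strategies have a common output, which rules out zero-error communication.

\subsubsection*{Connection to Prior Work}
The model, and the theorems being reproved, are from \cite{YJ}. Our channel is based on the Kochen--Specker game, in which one player receives a basis and the other receives one of its vectors \cite{CHTW,BBT}. Cubitt et al.\ \cite{CLMW} brought Kochen--Specker sets to zero-error communication, with the transmitter measuring half of a maximally entangled state and sending the outcome. Masking a message bit with a measurement outcome is part of the graph protocol of \cite{YJ}. Nonlocal games have also been turned into capacity gaps for multiple access channels, without state \cite{LALS} and with state \cite{YJMAC}, and for relay channels \cite{MP}. The use of Shannon strategies for zero-error questions appears in Bracher and Lapidoth \cite{BL}. Other standard ingredients are credited where they are used. Our contribution is the channel of Definition \ref{def:channel} and the resulting joint proof.

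\subsubsection*{Overview of Results}
\begin{enumerate}
\item Theorem \ref{thm:main} obtains capacity improvement and activation on the same channel, starting from any B-KS set. It contains the full statement of the activation theorem \cite[Thm.~4]{YJ}, with a different channel as the witness. Its proof (Section \ref{proof:main}) cites one result, Shannon's capacity formula for causal CSIT. It needs no optimization, numerical comparison or $\vartheta$ function.
\item On the same channel, the capacity gap persists under non-causal CSIT (Corollary \ref{cor:noncausal}). Whether such a gap exists was left open in \cite{YJ}.
\item The quantitative results \cite[Thms.~1, 2 and Cor.~1]{YJ} concern particular graph channels. We recover them in Theorem \ref{thm:graph} and Corollary \ref{cor:gain}. Here the protocol is that of \cite{YJ}, and we only shorten the analysis.
\end{enumerate}
We do not revisit the auxiliary negative result \cite[Thm.~3]{YJ}, which rules out one-shot activation for graph channels.

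\section{Problem Formulation}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$. The symbol $\oplus$ is addition modulo $2$, $\mathbb{I}[\cdot]$ is an indicator, and $H_b$ is the binary entropy function. Information is measured in bits, and $0\log_2 0=0$. For a column vector $v$, its complex conjugate is $v^*$ and its conjugate transpose is $v^\dagger$. We write $\sigma\preceq\rho$ when $\rho-\sigma$ is positive semidefinite.

\subsection{Classical coding schemes with causal CSIT}
A channel with state has finite alphabets $\mathcal{X},\mathcal{Y},\mathcal{S}$, a state distribution $\mP_S$ of full support, and a transition law $\mN(y\mid x,s)$. The states are i.i.d.\ and the channel is memoryless. An $(M,n)$ scheme sends a uniform message $W\in[M]$, independent of the states, in $n$ channel uses. A classical scheme sends $X_i=\phi^{(i)}(W,S^i)$ and decodes $\widehat W=\psi(Y^n)$. Common randomness can be omitted, since it can be fixed to a value that does not lower the probability of success.

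\subsection{Entanglement-assisted coding schemes with causal CSIT}
Here the parties start with a shared state $\rho_{AB}$. The input $X_i$ is the outcome of a quantum instrument on $A$ chosen according to $(W,S^i,X^{i-1})$. On seeing $y^n$, the receiver measures $B$ with a POVM $\{D_{w\mid y^n}\}_{w\in[M]}$. Given $(w,s^n)$, let $\rho_{x^n\mid w,s^n}$ be the unnormalized state of $B$ for the outcomes $x^n$. Then
\begin{align}
\Pr(\widehat W=W)=\frac1M\sum_{w,s^n,x^n,y^n}\mP_S^{\otimes n}(s^n)\,\mN^{\otimes n}(y^n\mid x^n,s^n)\Tr\big[D_{w\mid y^n}\,\rho_{x^n\mid w,s^n}\big].
\end{align}
Each instrument sums to a trace-preserving map on $A$. Hence, with $\rho_B=\Tr_A[\rho_{AB}]$,
\begin{align}\label{eq:ns}
\sum_{x^n}\rho_{x^n\mid w,s^n}=\rho_B\qquad\text{for all } w,s^n.
\end{align}

\subsection{Capacity and zero-error capacity}
The capacity $C$ is the supremum of the limiting rates $\frac1n\log_2M$ of sequences of schemes whose probability of success tends to $1$ as $n\to\infty$. Let $M_n$ be the largest $M$ for which some $(M,n)$ scheme succeeds with probability $1$. The one-shot zero-error capacity is $c_0=\log_2M_1$, and the zero-error capacity is $C_0=\sup_n\frac1n\log_2M_n$. Superscripts C and EA indicate classical and entanglement-assisted schemes, both with causal CSIT.

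A \emph{strategy} is a map $u\colon\mathcal{S}\to\mathcal{X}$. Shannon's formula \cite{Shannon58}, \cite[Thm.~7.2]{NIT} states that
\begin{align}\label{eq:shannon}
C^{\C}=\max I(U;Y),
\end{align}
where the maximum is over random strategies $U$ independent of $S$, and $X=U(S)$.

\section{Results}
\subsection{One channel exhibits both improvement and activation}
\begin{definition}[KS family]
A Kochen--Specker (KS) family is a finite collection $\mathcal{S}$ of orthonormal bases of $\mathbb{C}^d$ such that no set of vectors contains exactly one member of every basis in $\mathcal{S}$.
\end{definition}

For example, after normalization, the rows below are nine bases of $\mathbb{C}^4$, due to Cabello, Estebaranz and Garc\'ia-Alcaine \cite{CEG}.
\begin{equation}\label{eq:18}
\begin{array}{llll}
(0,0,0,1)&(0,0,1,0)&(1,1,0,0)&(1,-1,0,0)\\
(0,0,0,1)&(0,1,0,0)&(1,0,1,0)&(1,0,-1,0)\\
(0,0,1,0)&(0,1,0,0)&(1,0,0,1)&(1,0,0,-1)\\
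(1,-1,1,-1)&(1,-1,-1,1)&(1,1,0,0)&(0,0,1,1)\\
(1,-1,1,-1)&(1,1,1,1)&(1,0,-1,0)&(0,1,0,-1)\\
(1,-1,-1,1)&(1,1,1,1)&(1,0,0,-1)&(0,1,-1,0)\\
(1,1,-1,1)&(1,1,1,-1)&(1,-1,0,0)&(0,0,1,1)\\
(1,1,-1,1)&(-1,1,1,1)&(1,0,1,0)&(0,1,0,-1)\\
(1,1,1,-1)&(-1,1,1,1)&(1,0,0,1)&(0,1,-1,0)
\end{array}
\end{equation}
Each vector appears twice, so any set of vectors occupies an even number of positions. It cannot occupy one position in each of nine rows, and so this is a KS family.

The starting point of \cite[Thm.~4]{YJ} is the following related object.

\begin{definition}[B-KS set \cite{BPQS}]
A B-KS set consists of orthogonal bases $\mathcal{A}_1,\dots,\mathcal{A}_a$ and $\mathcal{B}_1,\dots,\mathcal{B}_b$ of $\mathbb{C}^d$ such that, however one vector is chosen from each of the $a+b$ bases, the choice from some $\mathcal{A}_i$ is orthogonal to the choice from some $\mathcal{B}_j$.
\end{definition}

Every B-KS set extends to a KS family, by the completion step of Renner and Wolf \cite{RW}. Normalize its vectors, and for each orthogonal pair among them add an orthonormal basis containing that pair. A set with exactly one member in each $\mathcal{A}_i$ and each $\mathcal{B}_j$ contains an orthogonal pair, and so it has two members in an added basis.

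\begin{definition}[KS channel]\label{def:channel}
Let $\mathcal{S}$ be a KS family in $\mathbb{C}^d$. List the vectors of each $s\in\mathcal{S}$ as $s(1),\dots,s(d)$, and let $s(0)=\mathbf{0}$ be the zero vector. The state is a basis $S\in\mathcal{S}$, with any distribution of full support. The input is $X=(K,L)\in[d]\times\{0,1\}$. The channel draws an independent uniform index $J\in\{0,1,\dots,d\}$ and outputs $Y=(T,Z)$, where
\begin{align}
T=S(J),\qquad Z=L\oplus\mathbb{I}[J=K].
\end{align}
\end{definition}

In words, the transmitter marks one vector of the current basis and sends a bit. The receiver gets a random vector of that basis, or $\mathbf{0}$, together with the bit, which is flipped exactly when the received vector is the marked one. For the family \eqref{eq:18}, the channel has $9$ states, $8$ inputs and $38$ outputs.

\begin{theorem}[Improvement and activation]\label{thm:main}
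For every KS family, and in particular for the extension of any B-KS set, the KS channel with causal CSIT satisfies
\begin{align}
c_0^{\C}=C_0^{\C}=0,\qquad C^{\C}<1,\qquad c_0^{\EA}=C_0^{\EA}=C^{\EA}=1.
\end{align}
\end{theorem}
\noindent Section \ref{proof:main} contains the proof. Appendix \ref{proof:noncausal} adds a few lines to it to obtain the following.

\begin{corollary}[Non-causal CSIT]\label{cor:noncausal}
The classical capacity of a KS channel is less than $1$ even if the transmitter knows the whole state sequence in advance. Entanglement assistance therefore improves its capacity with non-causal CSIT as well.
\end{corollary}

\subsection{The graph channel rates follow from edge lengths and in-degrees}
\begin{definition}[Graph channel \cite{YJ}]
Let $\mathcal{G}$ be a simple graph on $\{0,\dots,m-1\}$ with a nonempty edge set $\mathcal{S}$, and let $p\in[0,1]$. In the channel $(\mathcal{G},p)$, the state is a uniform edge and the binary input selects one of its endpoints. With probability $p$ the output is that endpoint. Otherwise it is replaced by an independent uniform vertex.
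\end{definition}

Let $\mathcal{C}_5$ be the $5$-cycle and $\mathcal{K}_m$ the complete graph, and put $g(t)=(1+t)\log_2(1+t)$.

\begin{theorem}[{\cite[Thms.~1 and 2]{YJ}}]\label{thm:graph}
For the noiseless $5$-cycle,
\begin{align}
C^{\C}(\mathcal{C}_5,1)=\tfrac45,\qquad C^{\EA}(\mathcal{C}_5,1)\ge1-H_b\big(\cos^2\tfrac{\pi}{20}\big)\approx0.8341.
\end{align}
For $m\ge3$ and $p\in[0,1]$, with $c_{m,k}=\frac{m-2k+1}{m-1}$ and $\beta_m=\frac{\cot(\pi/(2m))}{m-1}$,
\begin{align}
C^{\C}(\mathcal{K}_m,p)&=\frac1m\sum_{k=1}^m g(p\,c_{m,k}),\label{eq:Km}\\
C^{\EA}(\mathcal{K}_m,p)&\ge R^{\EA}(\mathcal{K}_m,p)\triangleq\max\Big\{C^{\C}(\mathcal{K}_m,p),\ 1-H_b\big(\tfrac{1+p\beta_m}{2}\big)\Big\}.
\end{align}
\end{theorem}

\begin{corollary}[{\cite[Cor.~1]{YJ}}]\label{cor:gain}
For $m\ge3$,
\begin{align}
\lim_{p\to0^+}\frac{R^{\EA}(\mathcal{K}_m,p)}{C^{\C}(\mathcal{K}_m,p)}=\gamma_m\triangleq\frac{3\cot^2(\pi/(2m))}{m^2-1},
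\end{align}
and $\gamma_m\to12/\pi^2$ as $m\to\infty$.
\end{corollary}
\noindent These are proved in Section \ref{proof:graph} and Appendix \ref{proof:gain}. Theorem \ref{thm:main} does not depend on them.

\section{Proof of Theorem \ref{thm:main}}\label{proof:main}
\subsection{Proof of $C^{\C}<1$ and $c_0^{\C}=C_0^{\C}=0$}
Call an output \emph{possible} under a strategy $u$ if it has positive probability when $X=u(S)$. Note that the distribution of $T=S(J)$ is the same for all strategies.

\begin{lemma}\label{lem:key}
For every strategy $u$ there is a vector $t$ such that $(t,0)$ and $(t,1)$ are both possible.
\end{lemma}
\begin{proof}
Otherwise $Z=f(T)$ with probability $1$, for some function $f$. Fix a basis $s$ and let $u(s)=(k,\ell)$. Every pair $(s,j)$ has positive probability, so $f(s(j))=\ell\oplus\mathbb{I}[j=k]$ for $j=0,\dots,d$. Taking $j=0$ gives $\ell=f(\mathbf{0})$. Thus $s(k)$ is the only member of $s$ in the set $\{t: f(t)\ne f(\mathbf{0})\}$. This set does not depend on $s$, so it contains exactly one member of every basis, a contradiction.
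\end{proof}

\noindent{\bf [Capacity]} Let $h(u)$ be the value of $H(Z\mid T)$ when $X=u(S)$. By Lemma \ref{lem:key}, $h(u)>0$ for each of the finitely many strategies. In \eqref{eq:shannon}, $T$ is independent of $U$, so
\begin{align}
C^{\C}=\max I(U;Z\mid T)\le1-\min_u h(u)<1.
\end{align}

\noindent{\bf [Zero error]} Any two strategies $u,u'$ have a common possible output. Indeed, take $t$ from Lemma \ref{lem:key} for $u$. At least one of $(t,0),(t,1)$ is possible under $u'$, and both are possible under $u$.

Now take any classical $(M,n)$ scheme with $M\ge2$. We choose state sequences $s^n,\tilde s^n$ and outputs $y^n$ one coordinate at a time. At time $i$, the strategies $\phi^{(i)}(1,s^{i-1},\cdot)$ and $\phi^{(i)}(2,\tilde s^{i-1},\cdot)$ have a common possible output $y_i$. Let $s_i$ and $\tilde s_i$ be states in which they respectively can produce it. The resulting $y^n$ has positive probability under both $W=1$ and $W=2$, so the scheme errs with positive probability. \hfill\qed

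\subsection{Proof of $c_0^{\EA}=C_0^{\EA}=C^{\EA}=1$}
\noindent{\bf [Achievability]} Let $e_1,\dots,e_d$ be the standard basis. The parties share the state
\begin{align}\label{eq:phi}
\Phi=\frac1{\sqrt d}\sum_{k=1}^d e_k\otimes e_k=\frac1{\sqrt d}\sum_{k=1}^d s(k)^*\otimes s(k).
\end{align}
The second equality holds for every orthonormal basis $s$, because $\sum_{k=1}^d s(k)s(k)^\dagger=I$. To send a bit $L$, the transmitter measures its half in the basis $S(1)^*,\dots,S(d)^*$, obtains an outcome $K$, and inputs $(K,L)$. The receiver's half is now $S(K)$. The receiver measures the projector $TT^\dagger$ (which is zero if $T=\mathbf{0}$), and the outcome is $1$ with probability $|S(J)^\dagger S(K)|^2=\mathbb{I}[J=K]$. Adding this outcome to $Z$ modulo $2$ gives $L$ with certainty. With a fresh copy of $\Phi$ for each use, all three capacities are at least $1$.

\medskip
\noindent{\bf [Converse]} We use the standard counting bound for $n$ classical bits (cf.\ \cite{NS}). In any entanglement-assisted $(M,n)$ scheme, condition on $(S^n,J^n)=(s^n,j^n)$, which is independent of $W$. Then $T^n=t^n$ is fixed and $Z^n$ is a function of $X^n$. Let $\sigma_{z^n\mid w}$ be the sum of $\rho_{x^n\mid w,s^n}$ over the inputs $x^n$ that yield $z^n$. By \eqref{eq:ns}, $\sigma_{z^n\mid w}\preceq\rho_B$. The conditional probability of success is therefore
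\begin{align}
\frac1M\sum_{z^n}\sum_w\Tr\big[D_{w\mid t^n,z^n}\,\sigma_{z^n\mid w}\big]\le\frac1M\sum_{z^n}\sum_w\Tr\big[D_{w\mid t^n,z^n}\,\rho_B\big]=\frac{2^n}{M}.
\end{align}
Hence $\Pr(\widehat W=W)\le2^n/M$, and all three capacities are at most $1$. \hfill\qed

\section{Proof of Theorem \ref{thm:graph}}\label{proof:graph}
\subsection{Rates achievable with entanglement}
\begin{lemma}\label{lem:length}
Place the vertices of $\mathcal{G}$ at distinct unit vectors $r_y\in\mathbb{R}^2$, and let $\beta$ be half the average length $\|r_y-r_{y'}\|$ of an edge $\{y,y'\}$. Then $C^{\EA}(\mathcal{G},p)\ge1-H_b\big(\frac{1+p\beta}{2}\big)$.
\end{lemma}
\begin{proof}
For a unit vector $v\in\mathbb{R}^2$, the real matrix $O(v)=\left(\begin{smallmatrix}v_1&v_2\\ v_2&-v_1\end{smallmatrix}\right)$ has eigenvalues $\pm1$, and $\Tr[O(v)O(r)]=2\langle v,r\rangle$. By \eqref{eq:phi} with $d=2$, measuring $O(v)$ on one half of $\Phi$ gives a uniform sign $Q$ and leaves the other half in the state $(I+Q\,O(v))/2$. Measuring $O(r)$ there gives a sign with mean $Q\langle v,r\rangle$.

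To send a sign $V$ when the state is $\{y,y'\}$, $y<y'$, the transmitter measures $O(v)$ with $v=(r_y-r_{y'})/\|r_y-r_{y'}\|$. It selects $y$ if $Q=V$, and $y'$ otherwise. The receiver measures $O(r_Y)$ and obtains $V'$. If the output is not replaced, the mean of $V'$ is
\begin{align}
\tfrac12V\langle v,r_y\rangle-\tfrac12V\langle v,r_{y'}\rangle=\tfrac12V\,\|r_y-r_{y'}\|.
\end{align}
If it is replaced, $Y$ is independent of $Q$ and the mean is $0$. Thus $\mathbb{E}[V'\mid V]=p\beta V$. With a fresh pair for each use, $V\to V'$ is a memoryless binary symmetric channel of capacity $1-H_b\big(\frac{1+p\beta}{2}\big)$.
\end{proof}

Draw $\mathcal{C}_5$ as a pentagram, with $r_y$ at angle $4\pi y/5$. Then $\beta=\sin\frac{2\pi}5=\cos\frac\pi{10}$, so $\frac{1+\beta}2=\cos^2\frac\pi{20}$. Draw $\mathcal{K}_m$ on a regular $m$-gon. The edges at each vertex have half-lengths $\sin\frac{k\pi}m$, $k\in[m-1]$, so
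\begin{align}
(m-1)\beta=\operatorname{Im}\sum_{k=0}^{m-1}e^{ik\pi/m}=\operatorname{Im}\frac{2}{1-e^{i\pi/m}}=\cot\frac{\pi}{2m}.
\end{align}
Together with $C^{\EA}\ge C^{\C}$, this proves both lower bounds. \hfill\qed

\subsection{Classical capacities}
A strategy is an orientation of the graph, in which each edge points to the selected endpoint. If $\delta_y$ is the in-degree of $y$, then $m\Pr(Y=y)=1+p(m\delta_y/|\mathcal{S}|-1)$, so
\begin{align}\label{eq:orient}
\log_2m-H(Y)=\frac1m\sum_y g\Big(p\Big(\frac{m\delta_y}{|\mathcal{S}|}-1\Big)\Big).
\end{align}
By \eqref{eq:shannon}, $C^{\C}$ is at most the maximum of \eqref{eq:orient} over orientations. Equality holds for both of our graphs, because they are invariant under $y\mapsto y+1\bmod m$: taking $U$ to be a uniformly random cyclic shift of a best orientation makes $Y$ uniform.

For $(\mathcal{C}_5,1)$, expression \eqref{eq:orient} is $\frac15\sum_y\delta_y\log_2\delta_y$, which is $\frac25$ times the number of vertices of in-degree $2$. Such vertices are pairwise non-adjacent, so there are at most two, and any two non-adjacent vertices can be given in-degree $2$. Hence $C^{\C}=\frac45$.

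For $\mathcal{K}_m$, the edges among any $k$ vertices contribute $\binom k2=0+1+\dots+(k-1)$ to their total in-degree (the easy half of Landau's theorem \cite{Landau}). So the $k$ smallest in-degrees sum to at least this number, with equality for $k=m$. In other words, $(\delta_y)$ is majorized by $(0,1,\dots,m-1)$. Karamata's inequality \cite{MOA} then gives $\sum_yF(\delta_y)\le\sum_{j=0}^{m-1}F(j)$ for every convex $F$. Since $g$ is convex, \eqref{eq:orient} is maximized by pointing every edge to its larger endpoint, for which $\delta_y=y$. Substituting $y=m-k$ gives \eqref{eq:Km}. \hfill\qed

\section{Conclusion}
On a KS channel with causal CSIT, the capacity gain and the zero-error activation have the same cause. An entangled receiver can always learn whether the received vector was marked, whereas every classical strategy leaves the output bit undetermined at some vector. The capacity gain survives non-causal CSIT. Our zero-error argument does use causality, and we make no claim about activation in the non-causal setting.

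\appendix
\section{Proof of Corollary \ref{cor:noncausal}}\label{proof:noncausal}
By the Gelfand--Pinsker theorem \cite{GP}, \cite[Thm.~7.3]{NIT}, the classical capacity with non-causal CSIT is the maximum of $I(U;Y)-I(U;S)$ over conditional distributions $\mP_{U\mid S}$ on an alphabet of size $|\mathcal{X}||\mathcal{S}|$ and functions $X=x(U,S)$. Fix a maximizer, which exists by compactness.

Since $J$ is independent of $(U,S)$, the variables $U-S-T$ form a Markov chain, so $I(U;S)=I(U;T)+I(U;S\mid T)$. Also, the event $\{T=\mathbf{0}\}=\{J=0\}$ is independent of $(U,S)$, so $I(U;S\mid T)\ge I(U;S)/(d+1)$. Therefore
\begin{align}
I(U;Y)-I(U;S)=I(U;Z\mid T)-I(U;S\mid T)\le1-H(Z\mid T,U)-\frac{I(U;S)}{d+1}.
\end{align}
If $I(U;S)>0$, this is less than $1$. If $I(U;S)=0$, then $x(U,\cdot)$ is a random strategy independent of $S$, and $H(Z\mid T,U)>0$ by Lemma \ref{lem:key}. In both cases the capacity is below the entanglement-assisted rate $1$ of Theorem \ref{thm:main}. \hfill\qed

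\section{Proof of Corollary \ref{cor:gain}}\label{proof:gain}
We have $g(t)\ln2=t+t^2/2+O(t^3)$ and $1-H_b(\frac{1+t}2)=\frac12\big(g(t)+g(-t)\big)$. Over $k\in[m]$, the numbers $c_{m,k}$ have mean $0$ and mean square $\frac{m^2-1}{3(m-1)^2}$. Hence
\begin{align}
\lim_{p\to0^+}\frac{1-H_b\big(\frac{1+p\beta_m}2\big)}{C^{\C}(\mathcal{K}_m,p)}=\frac{3(m-1)^2\beta_m^2}{m^2-1}=\gamma_m.
\end{align}
Now $\gamma_3=9/8$, and for $m\ge4$ the bound $\cot^2x>x^{-2}-1$ gives $\gamma_m>(12m^2/\pi^2-3)/(m^2-1)>1$. So for small $p>0$ the maximum defining $R^{\EA}$ is its second term. Finally, $x\cot x\to1$ as $x\to0$ gives $\gamma_m\to12/\pi^2$. \hfill\qed

\begin{thebibliography}{99}
\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal, ``Entanglement-assisted classical capacity of noisy quantum channels,'' \emph{Phys. Rev. Lett.}, vol.~83, p.~3081, 1999.
\bibitem{CLMW} T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter, ``Improving zero-error classical communication with entanglement,'' \emph{Phys. Rev. Lett.}, vol.~104, 230503, 2010.
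\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT,'' arXiv:2603.20416, 2026.
\bibitem{Beigi} S.~Beigi, ``Entanglement-assisted zero-error capacity is upper-bounded by the Lov\'asz $\vartheta$ function,'' \emph{Phys. Rev. A}, vol.~82, 010303, 2010.
\bibitem{CHTW} R.~Cleve, P.~H{\o}yer, B.~Toner and J.~Watrous, ``Consequences and limits of nonlocal strategies,'' arXiv:quant-ph/0404076, 2004.
\bibitem{BBT} G.~Brassard, A.~Broadbent and A.~Tapp, ``Quantum pseudo-telepathy,'' arXiv:quant-ph/0407221, 2004.
\bibitem{LALS} F.~Leditzky, M.~A. Alhejji, J.~Levin and G.~Smith, ``Playing games with multiple access channels,'' arXiv:1909.02479, 2019.
\bibitem{YJMAC} Y.~Yao and S.~A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412, 2026.
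\bibitem{MP} E.~Mizrahi and U.~Pereg, ``Can quantum entanglement increase the capacity of a classical relay channel?'' arXiv:2610.25334, 2026.
\bibitem{BL} A.~Bracher and A.~Lapidoth, ``The zero-error feedback capacity of state-dependent channels,'' arXiv:1607.02495, 2016.
\bibitem{Shannon58} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol.~2, pp.~289--293, 1958.
\bibitem{NIT} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{CEG} A.~Cabello, J.~M. Estebaranz and G.~Garc\'ia-Alcaine, ``Bell--Kochen--Specker theorem: A proof with 18 vectors,'' \emph{Phys. Lett. A}, vol.~212, pp.~183--187, 1996.
\bibitem{BPQS} A.~Cabello, ``Simplest bipartite perfect quantum strategies,'' arXiv:2311.17735, 2023.
\bibitem{RW} R.~Renner and S.~Wolf, ``Quantum pseudo-telepathy and the Kochen--Specker theorem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.
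\bibitem{NS} A.~Nayak and J.~Salzman, ``Limits on the ability of quantum states to convey classical messages,'' \emph{J. ACM}, vol.~53, pp.~184--206, 2006.
\bibitem{Landau} H.~G. Landau, ``On dominance relations and the structure of animal societies: III. The condition for a score structure,'' \emph{Bull. Math. Biophys.}, vol.~15, pp.~143--148, 1953.
\bibitem{MOA} A.~W. Marshall, I.~Olkin and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{GP} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp.~19--31, 1980.
\end{thebibliography}
\end{document}
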